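# Optimal folding of correlated time series and the range of the phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian series with square-summable autocorrelations $d_t$, written row by row into a symmetric matrix, has limiting fourth spectral moment $2+\frac43\sum_{t\ge1}d_t^2$. We ask how much can be gained by assigning observations to entries in any other way. We prove that no folding improves the coefficient $4/3$ in three cases: correlation at a single lag, $d_t=r^t$ with $|r|$ sufficiently close to $1$, and $d_t=(1+t)^{-\gamma}$ with $\gamma>1/2$ sufficiently close to $1/2$. For $0<\gamma\le1/2$ the moment diverges, and the row folding has the largest possible leading term. For $\gamma\ge4$, however, a zigzag folding is strictly better. Over all square-summable correlations the best coefficient is $2$, the Wishart value. Finally, among foldings drawn from $3N^2$ consecutive observations, the critical power index for the fourth moment takes exactly the values in $[1/4,1/2]$.

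## I. Introduction

The semicircle law is the usual reference for measuring correlations in a symmetric random matrix. Its fourth moment is $2$, and the excess over $2$ is the simplest measure of deformation. Limiting spectra are known for many matrices whose entries form a correlated random field [1,2]. A time series has only one index, so one must first decide which observation goes into which entry. We call this choice a *folding*.

Earlier studies show that the choice matters. Friesen and Löwe [3] obtained the semicircle law for matrices with independent diagonals and correlations along each diagonal. Löwe and Schubert [4] filled the matrix with a single process, and showed that some fillings give the semicircle law while others do not.

Hisakado and Kaneko [5] folded the series row by row and found the fourth moment $2+\frac43\sum d_t^2$. For power decay it diverges at $\gamma_c=1/2$. They used the excess to test financial returns for correlation, and contrasted the coefficient $4/3$ with the coefficient $2$ of the Wishart ensemble. Their later paper [6] derives the formula from an exact finite-size identity for independent rows.

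These works evaluate given foldings, or give conditions for the semicircle law. We know of no earlier result on the optimal folding. The question is natural for the test in [5]: its null distribution is the same for every folding, so a better folding would enlarge the signal at no cost.

In this work we bound the fourth moment over all foldings at once. The row folding is exactly optimal in the large-size limit for correlation at one lag (Theorem 1). The same holds for exponential decay, and for power decay with $1/2<\gamma\le1$, once $\sum d_t^2$ exceeds an absolute constant (Theorem 2). It is not optimal for fast power decay, and the Wishart coefficient can be approached by symmetric matrices (Theorem 3). For $\gamma\le1/2$ it is optimal to leading order (Theorem 4). Its critical point is the upper end of the attainable range (Theorem 5).

The problem resembles the optimal numbering of an array [7], but here the objective is quadratic and no neighbor relation is fixed in advance. The classical tools we use are the rank inequality for forests behind Kruskal's algorithm [8], Landau's score inequality for tournaments [9], and majorization [10].

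Section II defines foldings and computes the moment. Section III proves the optimality of $4/3$, and Section IV constructs better foldings. Section V treats the phase transition, and Section VI concludes. Two combinatorial lemmas are proved in the Appendices.

## II. Time series and the folding of the Wigner matrix

Let $(A_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian series with variance $1$, and put
$$d_t=\operatorname{Cov}(A_0,A_t),\qquad D=\sum_{t\ge1}d_t^2 .$$
A *cell* $ij=ji$ is an unordered pair from $\{1,\dots,N\}$, with $i=j$ allowed. *Line* $j$ consists of the $N$ cells $ij$. Two different lines have exactly one cell in common.

A *folding* is any injective map $\tau$ from the cells to $\mathbb Z$. It defines
$$S_{ij}=A_{\tau(ij)},\qquad \mu_4(\tau)=N^{-3}\,\mathbb E\operatorname{Tr}S^4,\qquad \mu_4^{\max}=\sup_\tau\mu_4(\tau).$$
The row folding of [5] is $\tau(ij)=(i-1)N+j$ for $i\le j$. Its moment is denoted by $\mu_4^{\rm row}$.

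The *lag* of two cells is $|\tau(e)-\tau(e')|$, and $K(e,e')$ is the value of $d$ at this lag. Set
$$w_{ik}=\frac1N\sum_jK(ij,kj),\qquad a_{ij}=\Big(\sum_{k\ne i}K(ij,kj)^2\Big)^{1/2}.$$
Thus $a_{ij}$ measures the correlation of the cell $ij$ with the rest of line $j$. Since $w_{ii}=1$, Wick's formula gives
$$\mu_4=2+\Delta+\Xi,\qquad \Delta=\frac2N\sum_{i\ne k}w_{ik}^2,\qquad \Xi=\frac1{N^3}\sum_{i,j,k,l}K(ij,kl)K(jk,li).\tag{1}$$
A given cell has at most two other cells at each lag. Together with the Cauchy–Schwarz inequality, this yields
$$|\Xi|\le \frac1{N^3}\sum_{i,j,k,l}K(ij,kl)^2\le\frac{2+4D}{N},\tag{2}$$
$$\Delta\le\frac2{N^2}\sum_{i,j}a_{ij}^2,\qquad a_{ij}^2+a_{ji}^2\le2D\quad(i\ne j),\qquad a_{jj}^2\le2D.\tag{3}$$
In particular, every folding satisfies
$$\mu_4\le2+2D+\frac{2+6D}{N}.\tag{4}$$

We recover the formula of [5] for $D<\infty$. In the row folding, the cells $ji$ and $j(i+t)$ have lag $t$ when $j\le i$, and lag $Nt$ when $j\ge i+t$. For fixed $t$ this gives $w_{i,i+t}=(i/N)d_t+o(1)$, uniformly in $i$. Time increases strictly along each line, so the pairs with $|i-k|>M$ contribute at most $4\sum_{t>M}d_t^2$ to $\Delta$. Hence
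$$\lim_{N\to\infty}\mu_4^{\rm row}=2+4D\int_0^1x^2\,dx=2+\frac43D.\tag{5}$$

We shall use the following standard consequence of weak majorization [10].

**Lemma 1.** Let $y_1,y_2,\dots$ be finitely many nonnegative numbers. Suppose that, for every $m$, any $m$ of them have sum at most $\sum_{n=1}^m(N+1-n)_+$. Then
$$\sum_n y_n^2\le 1^2+\dots+N^2\le \frac{N^3}{3}\Big(1+\frac2N\Big).$$

**Remark.** For a non-Gaussian stationary series with absolutely summable fourth cumulants, Eq. (1) acquires an extra term $O(1/N)$, uniformly in $\tau$. Indeed, $i$, $j$ and the three time differences determine $k$ and $l$. The limiting statements of Sections III and IV therefore hold for such series too.

## III. Optimality of the coefficient 4/3

### A. Single lag case

Most of the excess fourth moment of the exchange rates rejected in [5] is attributed there to the first lag. We begin with this situation.

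**Theorem 1.** Let $B=\sum_{t\ge1}|d_t|<\infty$. Every folding satisfies
$$\mu_4\le2+\frac43B^2+\frac{2+7B^2}{N}.$$
If $d_t\neq0$ for only one $t\ge1$, then $\lim\mu_4^{\max}=\lim\mu_4^{\rm row}=2+\frac43D$.

*Proof.* Fix $t\ge1$, and join two cells when their lag is $t$. Since $\tau$ is injective, this graph is a forest. For $i<k$, let $v^{(t)}_{ik}$ be the number of $j$ for which $ij$ and $kj$ are joined. Different choices of $(\{i,k\},j)$ give different edges of the forest.

Let $\Gamma$ be any set of $m$ pairs $\{i,k\}$. As a graph on $\{1,\dots,N\}$ it has $p\ge (N-m)_+$ components. Classify each cell $ij$ by the unordered pair of components containing $i$ and $j$. There are $p(p+1)/2$ classes, all nonempty.

Every forest edge counted by a pair in $\Gamma$ stays within one class. These edges therefore form a forest with at least $p(p+1)/2$ components, and
$$\sum_{\{i,k\}\in\Gamma}v^{(t)}_{ik}\le\frac{N(N+1)}2-\frac{p(p+1)}2\le\sum_{n=1}^m(N+1-n)_+ .$$
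Lemma 1 applies to the numbers $v^{(t)}_{ik}$. Since $w_{ik}=N^{-1}\sum_td_tv_{ik}^{(t)}$ for $i<k$, Minkowski's inequality gives $\Delta\le\frac43B^2(1+2/N)$. Now use Eq. (2) and $D\le B^2$. For a single lag $B^2=D$, and Eq. (5) gives the matching lower bound. ∎

For $d_t=r^t$, it follows that no folding multiplies the limiting excess of the row folding by more than $(1+|r|)/(1-|r|)$. The row folding is thus optimal to leading order as $r\to0$.

### B. Exponential decay and power decay cases

When many lags matter, a cell can be correlated with both of its lines. Bounding these two correlations separately gives only Eq. (4). We show that any gain from using both lines is outweighed by losses at other cells on those lines.

**Theorem 2.** There is an absolute constant $D_0$ with the following property. For $t\ge0$ let
$$d_t=r^t\quad(|r|<1),\qquad\text{or}\qquad d_t=(1+t/\ell)^{-\gamma}\quad(\ell\ge1,\ \tfrac12<\gamma\le1).$$
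If $D\ge D_0$, then every folding of every size $N$ satisfies
$$\mu_4\le2+\frac43D+\frac{2+7D}{N}.$$
Consequently $\lim\mu_4^{\max}=\lim\mu_4^{\rm row}=2+\frac43D$.

The condition holds for $r_0\le|r|<1$, with an absolute $r_0<1$. For the power decay of [5], where $\ell=1$, it holds on an interval $1/2<\gamma\le\gamma_0$. It also holds for every $\gamma\in(1/2,1]$ when $\ell$ is large. The constant $D_0$ is effective, but our proof makes it very large.

Define a probability distribution on $\mathbb Z$ by $\pi_0=0$ and $\pi_t=d_{|t|}^2/(2D)$ for $t\ne0$. Write $\pi(U)=\sum_{t\in U}\pi_t$. The main estimate concerns a single line.

**Lemma 2.** Assume the hypotheses of Theorem 2. Let $L\subset\mathbb Z$ be finite, and put $h(s)=\pi(L-s)$. For $s\in L$ let $F_s\subset\mathbb Z\setminus L$, and suppose that each integer belongs to at most two of these sets. Then
$$\sum_{s\in L:\ h(s)\ge1/9}\sqrt{\pi(F_s-s)}\le\frac18\sum_{s\in L}h(s)\big(1-h(s)\big).$$

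The proof is in Appendix A.

*Proof of Theorem 2.* Put $h_{ij}=a_{ij}^2/(2D)$ and $y_i=\sum_j\sqrt{h_{ij}}$. By Minkowski's inequality,
$$\sum_{k\ne i}w_{ik}^2\le\Big(\frac1N\sum_ja_{ij}\Big)^2=\frac{2D}{N^2}\,y_i^2 .$$
We claim that, for every set $V$ of indices,
$$\sum_{i\in V}y_i\le\#\{\text{cells meeting }V\}=\sum_{n=1}^{|V|}(N+1-n).\tag{6}$$
Given this, Lemma 1 yields $\Delta\le\frac43D(1+2/N)$, and Eqs. (2) and (5) finish the proof.

For a cell $e=ij$, define its deficit and its surplus by
$$\delta_e=1-\sqrt{\max(h_{ij},h_{ji})},\qquad \sigma_e=\sqrt{\min(h_{ij},h_{ji})}\quad(i\ne j),\qquad\sigma_{jj}=0 .$$
A cell meeting $V$ contributes at most $1-\delta_e+\sigma_e\mathbf 1_{e\subset V}$ to the left side of Eq. (6). It therefore suffices to prove
$$\sum_{e\subset V}\sigma_e\le\sum_{e\text{ meets }V}\delta_e.\tag{7}$$

If $\max(h_{ij},h_{ji})<1/9$, then $\sigma_e\le1/3\le\delta_e/2$. These cells use at most half of the right side of Eq. (7).

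For the other cells, note first that
$$h_{ij}(1-h_{ij})\le2\delta_{ij}.\tag{8}$$
If $h_{ij}\ge h_{ji}$, this follows from $1-h_{ij}\le2(1-\sqrt{h_{ij}})$. Otherwise Eq. (3) gives $h_{ij}\le1-h_{ji}\le2\delta_{ij}$.

Fix $j$, and let $L$ be the set of times of line $j$. For $s=\tau(ij)$ with $i\ne j$, put $F_s=\{\tau(ik):k\ne j\}$. Put $F_{\tau(jj)}=\emptyset$. The time of a cell $kl$ outside line $j$ belongs only to $F_{\tau(kj)}$ and $F_{\tau(lj)}$. Moreover $h(s)=h_{ij}$, and $\pi(F_s-s)=h_{ji}$ for $i\ne j$. Lemma 2 and Eq. (8) give
$$\sum_{i\ne j:\ h_{ij}\ge1/9}\sqrt{h_{ji}}\le\frac14\sum_i\delta_{ij}.$$
Sum this over $j\in V$. The left side then includes the surplus of every remaining cell contained in $V$. Each cell lies on at most two lines, so the right side is at most half of the right side of Eq. (7). This proves Eq. (7). ∎

## IV. Foldings that improve on the row folding

Some hypothesis on the correlation is necessary, even within the power decay family.

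**Theorem 3.**

(a) Let $d_t=(1+t)^{-\gamma}$ with $\gamma\ge4$. There are foldings with $\liminf\mu_4>2+\frac43D$.

(b) For every integer $W\ge2$, there are a correlation with $0<D<\infty$ and foldings with $\liminf\mu_4\ge2+2(1-1/W)D$. Hence the coefficient $2$ in Eq. (4) is the best possible.

### A. Zigzag folding

*Proof of (a).* Fill the rows two at a time, moving alternately down and up in successive columns:
$$\tau(ij)=2N\lceil i/2\rceil+2j+\big((i+j)\bmod2\big),\qquad i\le j .$$
For $j\le i$, the cells $ji$ and $j(i+1)$ have lag $3$ if $i+j$ is even and lag $1$ otherwise. For $j>i$ and odd $i$, the cells $ij$ and $(i+1)j$ have lag $1$. All correlations are nonnegative. With $x=i/N$ and $u=(d_1+d_3)/2$, we obtain
$$w_{i,i+1}\ge xu+(1-x)d_1\mathbf 1_{i\text{ odd}}-O(1/N).$$
Therefore
$$\liminf\Delta\ge2\int_0^1\Big[(xu)^2+\big(xu+(1-x)d_1\big)^2\Big]dx=\frac43d_1^2+d_1d_3+\frac13d_3^2 .$$
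This exceeds $\frac43D$ as soon as $\sum_{t\ge2}d_t^2<\frac34d_1d_3$, that is,
$$\sum_{n\ge3}(8/n^2)^\gamma<\frac34 .$$
The left side decreases in $\gamma$. At $\gamma=4$ it is at most
$$(8/9)^4+(1/2)^4+(8/25)^4+8^4\int_5^\infty x^{-8}dx<0.71 .\qquad∎$$

For correlation at lag one only, the same computation shows that the zigzag folding ties with the row folding. The optimum in Theorem 1 is therefore not unique.

### B. Strip folding

*Proof of (b).* Take $d_1=d_W=1/4$ and all other $d_t=0$ for $t\ge1$. The spectral density $1+\frac12\cos\theta+\frac12\cos W\theta$ is nonnegative, and $D=1/8$. Write $i-1=bW+c$ with $0\le c<W$, and set
$$\tau(ij)=(bN+j)W+c,\qquad i\le j .$$
Suppose that $W$ does not divide $i$. The cells $ij$ and $(i+1)j$ then have lag $W$ for $j\le i$, and lag $1$ for $j>i$. Hence $w_{i,i+1}=1/4$, and
$$\liminf\Delta\ge\tfrac14(1-1/W)=2(1-1/W)D.\qquad∎$$

Thus the gap between $4/3$ and $2$ is not forced by the symmetry of the matrix alone.

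## V. Phase transition

In this section $d_t=(1+t)^{-\gamma}$ and $Q_n=\sum_{t=1}^nd_t^2$. Since $d_t$ decreases, Eq. (2) holds with $Q_{N^2}$ in place of $D$, and $a_{ij}^2\le2Q_N$. All terms in Eq. (1) are nonnegative.

### A. Largest rate of divergence

**Theorem 4.** For $0<\gamma\le1/2$, as $N\to\infty$,
$$\mu_4^{\max}\sim\mu_4^{\rm row}\sim\frac43\sum_{t<N}\Big(1-\frac tN\Big)^3d_t^2 .$$
This is asymptotic to $\frac43\log N$ for $\gamma=1/2$. For $\gamma<1/2$ it is asymptotic to
$$\frac{8\,N^{1-2\gamma}}{(1-2\gamma)(2-2\gamma)(3-2\gamma)(4-2\gamma)} .$$

We need an inequality for tournaments, proved in Appendix B.

**Lemma 3.** In a tournament on $N$ vertices, let $R_j$ be the set of out-neighbors of $j$. For every integer $0\le t\le N$,
$$\sum_{j<j'}\big(|R_j\cap R_{j'}|-t\big)_+\le\binom{N-t}3 .$$

*Proof of Theorem 4.* Put $Q=Q_N$. Then $Q\to\infty$, $Q_{N^2}=O(Q^2)$ and $Q_{N^2}/N=o(Q)$. In particular $\Xi=o(Q)$ uniformly in $\tau$. The sum in the theorem is of order $Q$, and its stated asymptotics follow by comparison with an integral.

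For the row folding $w_{i,i+t}\ge(i/N)d_t$. Since $\sum_{i\le N-t}i^2\ge(N-t)^3/3$, this proves the lower bound. We prove the upper bound in two steps, with all estimates uniform in $\tau$.

*Step 1: most cells use only one line.* Expand
$$\sum_{i\ne j}a_{ij}^2a_{ji}^2=\sum_{i\ne j}\ \sum_{k\ne i,\ l\ne j}K(ij,kj)^2K(ij,il)^2 ,$$
and fix $m$. The terms in which one of the two lags is at most $m$ contribute at most $8N^2Q_mQ$.

In every other term both lags exceed $m$, and one of them is at least half the lag between $kj$ and $il$. Such a term is at most $2d_m^2K(kj,il)^2$. By Eq. (2), these terms contribute $O(N^2d_m^2Q^2)$.

Letting $N\to\infty$ and then $m\to\infty$, we see that the whole sum is $o(N^2Q^2)$. The Cauchy–Schwarz inequality gives
$$\sum_{i\ne j}\min(a_{ij},a_{ji})^2\le\sum_{i\ne j}a_{ij}a_{ji}=o(N^2Q).\tag{9}$$

*Step 2: reduction to a tournament.* For $i\ne j$, put $i\in R_j$ if $a_{ij}>a_{ji}$. Break ties so as to obtain a tournament.

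Let $C_j$ be the matrix with entries $K(ij,kj)$ for $i\ne k$ and zero diagonal. Then $\Delta=\frac2N\|N^{-1}\sum_jC_j\|^2$, in the Hilbert–Schmidt norm. Let $B_j$ be obtained from $C_j$ by setting the entries outside $R_j\times R_j$ to zero. By Eq. (9),
$$\Big\|\frac1N\sum_j(C_j-B_j)\Big\|^2\le\frac2N\sum_j\sum_{i\notin R_j}a_{ij}^2=o(NQ).\tag{10}$$

Let $U=R_j\cap R_{j'}$, and order its elements by their times on line $j$. Two elements that are $t$ places apart have lag at least $t$. The restriction of $C_j$ to $U\times U$ therefore has squared norm at most $2\sum_{t\ge1}(|U|-t)_+d_t^2$. The same bound holds for $C_{j'}$, and hence for $\operatorname{Tr}B_jB_{j'}$.

We sum over $j\neq j'$ by Lemma 3, and use $\|B_j\|^2\le2NQ$ for the terms $j=j'$:
$$\Big\|\frac1N\sum_jB_j\Big\|^2\le\frac4{N^2}\sum_{t<N}\binom{N-t}3d_t^2+2Q .$$
Together with Eq. (10), this gives $\Delta\le\frac43\sum_{t<N}(1-t/N)^3d_t^2+o(Q)$. ∎

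### B. Range of the critical point

Call a sequence of foldings *compact* if, for each $N$, its times lie in an interval of length $3N^2$. Some restriction of this kind is needed, because observations taken arbitrarily far apart are nearly independent. The moment decreases in $\gamma$, so the sequence has a critical point
$$\gamma_c=\inf\{\gamma>0:\ \sup_N\mu_4<\infty\}.$$

**Theorem 5.** The critical points of compact sequences of foldings are exactly the numbers in $[1/4,1/2]$. More precisely, for each $\theta\in[0,1]$ there is a compact sequence such that
$$\mu_4\asymp1+N^{1-2(1+\theta)\gamma}\qquad\text{for every }0<\gamma<1/2 .$$

*Proof.* Equation (4) gives $\gamma_c\le1/2$. For a compact folding, every $w_{ik}$ is at least $(1+3N^2)^{-\gamma}$. Thus $\Delta\ge2(N-1)(1+3N^2)^{-2\gamma}$, and $\gamma_c\ge1/4$.

For the construction, take $W=\lceil N^\theta\rceil+1$. Write $i-1=bW+c$ with $0\le c<W$, and set
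$$\tau(ij)=(bN+j-i)W+c,\qquad i\le j .$$
This map is injective, with values in $[0,3N^2)$. Neighbors in a row have lag $W$, so $w_{i,i+t}\ge(i/N)d_{Wt}$. Hence $\Delta$ is at least a constant times $W^{-2\gamma}N^{1-2\gamma}$.

For the upper bound, fix a line $j$. Its cells $ji$ with $i\ge j$ have times spaced by $W$. Its cells $ij$ with $i\le j$ and a given value of $b$ have times spaced by $W-1$. Different values of $b$ occupy disjoint time blocks of length $NW$. Any $W$ consecutive integers therefore contain at most six times of the line, and
$$a_{ij}^2=O\Big(1+\sum_{m=1}^N(mW)^{-2\gamma}\Big)=O\big(1+W^{-2\gamma}N^{1-2\gamma}\big).$$
Equation (3) gives the same bound for $\Delta$. The term $\Xi=O(N^{1-4\gamma})$ obeys it too, because $W\le2N$. Thus $\gamma_c=1/(2+2\theta)$, which covers $[1/4,1/2]$. ∎

The exponent $1/4$ appears in [5] as the threshold of a subleading finite-size correction. Theorem 5 identifies it as the point below which no compact folding keeps the fourth moment bounded.

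## VI. Concluding Remarks

We have compared the row folding with every other way of placing a time series in a symmetric matrix. The table collects the results for $N\to\infty$.

| Correlation | Row folding | All foldings |
|---|---|---|
| One lag | $2+\frac43D$ | none is larger |
| $r^t$, $r_0\le\lvert r\rvert<1$ | $2+\frac43D$ | none is larger |
| $(1+t)^{-\gamma}$, $0<\gamma\le\frac12$ | diverges | none has a larger leading term |
| $(1+t)^{-\gamma}$, $\frac12<\gamma\le\gamma_0$ | $2+\frac43D$ | none is larger |
| $(1+t)^{-\gamma}$, $\gamma\ge4$ | $2+\frac43D$ | zigzag is larger |
| Any with $D<\infty$ | $2+\frac43D$ | at most $2+2D$; the coefficient is sharp |
| Critical point for power decay | $\frac12$ | exactly $[\frac14,\frac12]$ for compact foldings |

On both sides of the transition, the deformation found in [5] is the largest that any folding can produce, in the senses stated above. The coefficient $4/3$ and the critical point $1/2$ are nevertheless properties of the folding as well as of the series.

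Two ranges remain open. We have not determined the exact optimum for $0<|r|<r_0$, where we conjecture that the row folding is still optimal. We have also not located the power index between $\gamma_0$ and $4$ at which it first ceases to be optimal.

## Appendix A. Proof of Lemma 2

Here $c$ and $C$ denote positive absolute constants, and $\pi(p,q]=\sum_{p<t\le q}\pi_t$. In both families, $\pi_t$ is nonincreasing for $t\ge1$ and $\pi_1\le1/(2D)$. Assume $D\ge200$. Then $\pi_1\le0.0025$, and we can choose $n\ge1$ with
$$0.005\le\pi(0,2n]\le0.01 .$$

### i. Two properties of the correlation

**(P1)** For some $m\le\infty$, the kernel $\chi_t=\pi_t\mathbf 1_{|t|\le m}$ has mass at least $0.99$, and $(\chi*\pi)_t\le C\pi_t$ for all $t\ne0$.

**(P2)** For all integers $p,q\ge n$,
$$\pi_{p+q}\le\frac CD\,\pi(p,p+q]\;\pi(q,p+q].$$

*Exponential decay.* Put $\rho=r^2$, so that $\rho\ge1/2$. Let $m$ be the least integer with $\rho^m\le0.01$. For $t\neq0$ and $|u|\le m$ we have $\pi_{t-u}\le\rho^{-m}\pi_t\le200\pi_t$. This proves (P1).

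For (P2), use $\pi_{p+q}=\rho^{p+q}/(2D)$ and $\pi(p,p+q]=\frac12\rho^p(1-\rho^q)$. The claim follows because
$$1-\rho^n=2\pi(0,n]\ge\pi(0,2n]\ge0.005 .$$

*Power decay.* Take $m=\infty$. If $t\ne0$ and $|u|\ge|t|/2$, then $\pi_u\le4\pi_t$. One of $|u|$ and $|t-u|$ is always that large, so $(\pi*\pi)_t\le8\pi_t$. This proves (P1).

For (P2), let $p\le q$. Then $\pi(q,p+q]\ge p\,\pi_{p+q}$ and $\pi(p,p+q]\ge p\,\pi_{2p}$. Since $\gamma\le1$, the quantity $p^2\pi_{2p}$ is nondecreasing in $p$. It therefore suffices to show $n^2d_{2n}^2\ge cD^2$.

Put $X=2n/\ell$ and $\beta=2\gamma-1\in(0,1]$. Comparison with integrals gives
$$D\ge\frac{\ell}{2\beta},\qquad 0.98D\le\sum_{t>2n}d_t^2\le\frac\ell\beta(1+X)^{-\beta}.$$
Hence $d_{2n}^2=(1+X)^{-1-\beta}\ge0.49/(1+X)$. On the other hand,
$$0.01D\le\sum_{t=1}^{2n}d_t^2\le\ell\log(1+X)\le\frac{2n}{\sqrt{1+X}} .$$
These two bounds give $n^2d_{2n}^2\ge cD^2$.

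### ii. The region where the line is dense

For $s\in L$ and $s'\notin L$, define
$$g(s)=1-h(s)=\sum_{u\notin L}\pi_{u-s},\qquad I(s')=\sum_{u\in L}h(u)\pi_{u-s'} .$$
Exchanging the order of summation gives
$$\sum_{s'\notin L}I(s')=\sum_{u\in L}h(u)g(u).\tag{A1}$$
For $x\in\mathbb Z$, put $\phi(x)=\sum_{u\in L}\chi_{u-x}$, and let $G=\{x:\phi(x)\ge0.05\}$. We claim that
$$I(s')\ge c\,\pi(G-s'),\qquad g(s)\ge c\,\pi(G^c-s).\tag{A2}$$

Let $\psi(x)=\sum_{u\in L}h(u)\chi_{u-x}$. If $x<u<u'$, or $u'<u<x$, then monotonicity gives $\pi_{u'-u}\ge\chi_{u'-x}$. Let $\phi_+$ and $\phi_-$ be the parts of $\phi(x)$ coming from the two sides of $x$. Keeping only such pairs $u,u'\in L$ in $\psi(x)$, we find
$$\psi(x)\ge\tfrac12\big(\phi_+^2+\phi_-^2-\pi_1\phi(x)\big)\ge\tfrac14\phi(x)^2-\tfrac12\pi_1\phi(x).$$
Thus $\psi\ge c$ on $G$. By (P1), $\sum_x\pi_{x-s'}\psi(x)\le CI(s')$, which proves the first bound in Eq. (A2).

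For $x\notin G$ we have $\sum_{u\notin L}\chi_{u-x}\ge0.94$. Multiply by $\pi_{x-s}$, sum over $x\notin G$, and apply (P1) again. This proves the second bound.

Next we show that
$$h(s)\ge1/9\quad\Longrightarrow\quad[s-2n,s+2n]\subset G.\tag{A3}$$
We have $\phi(s)\ge1/9-0.01>0.1$. Replace $\chi_0=0$ by $\pi_1$, which changes $\phi$ by at most $\pi_1$. The superlevel sets of the new kernel are intervals. A shift by $y$ therefore lowers its mass on any set by at most the sum of its $|y|$ largest values. For $|y|\le2n$ this gives
$$\phi(s+y)\ge\phi(s)-2\pi_1-2\pi(0,2n]\ge0.075 ,$$
and Eq. (A3) follows.

### iii. A bound for each pair

We claim that, for $s\in L$ with $h(s)\ge1/9$ and every $s'\notin L$,
$$\pi_{s'-s}\le\frac CD\,I(s')\big(g(s)+I(s')\big).\tag{A4}$$
By translation and reflection, assume $s=0$ and $s'=t>0$.

If $t\le2n$, then $[t-2n,t)\subset G$ by Eq. (A3). Equation (A2) gives $I(t)\ge c$, and Eq. (A4) follows from $\pi_t\le1/(2D)$.

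Let $t>2n$. Suppose that $[0,t)$ contains $p$ points of $G$ and $q=t-p$ points of $G^c$. Equation (A3) gives $p\ge2n$ and $0\in G$. The $p$ points have distinct distances from $t$ in $[1,t]$. The $q$ points have distinct distances from $0$ in $[1,t]$. By monotonicity and Eq. (A2),
$$I(t)\ge c\,\pi(q,t],\qquad g(0)\ge c\,\pi(p,t].$$
If $q\ge p$, then (P2) gives $\pi_t\le(C/D)\,I(t)g(0)$. If $q<p$, apply (P2) to $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. Both are at least $\max(n,q)$, so
$$\pi_t\le\frac CD\,\pi(q,t]^2\le\frac{C'}D\,I(t)^2 .$$
This proves Eq. (A4).

### iv. Summation

Put $J_s=\sum_{s'\in F_s}I(s')$. When $h(s)\ge1/9$, Eq. (A4) gives
$$\sqrt{\pi(F_s-s)}\le\sqrt{\tfrac CD\,J_s\big(g(s)+J_s\big)}\le\sqrt{\tfrac CD}\,\big(g(s)+J_s\big).$$
For these $s$ we have $g(s)\le9h(s)g(s)$. Each integer lies in at most two sets $F_s$, so Eq. (A1) gives $\sum_sJ_s\le2\sum_{u\in L}h(u)g(u)$. The left side of Lemma 2 is therefore at most
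$$11\sqrt{C/D}\,\sum_{u\in L}h(u)g(u).$$
The lemma holds with $D_0=\max(200,\,88^2C)$. ∎

## Appendix B. Proof of Lemma 3

We use induction on $N$. If every out-degree is at most $t$, the sum is zero. Otherwise choose a vertex $v$ with $p=|R_v|>t$, and let $q=N-1-p$ be its in-degree. Deleting $v$ lowers the sum in three ways.

1. Consider the pairs $\{v,j\}$ with $j\in R_v$. Here $|R_v\cap R_j|$ is the score of $j$ in the tournament on $R_v$. Any $k$ of these scores add up to at most $(p-1)+\dots+(p-k)$. These pairs therefore contribute at most $\sum_{l=0}^{p-1}(l-t)_+=\binom{p-t}2$.

2. Each of the $q$ pairs $\{v,j\}$ with $v\in R_j$ contributes at most $p-t$.

3. A pair not containing $v$ loses at most $1$, and only if both of its vertices are in-neighbors of $v$. There are $\binom q2$ such pairs.

The total decrease is at most
$$\binom{p-t}2+q(p-t)+\binom q2=\binom{N-1-t}2 .$$
Adding the inductive bound $\binom{N-1-t}3$ gives $\binom{N-t}3$. ∎
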